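# The Trade-Off between Search Length and Waiting-Time Variance in an $M/M/1$ Queue

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study an $M/M/1$ queue in equilibrium in which each waiting customer stays at one of a sequence of stations, and the length of a search is the index of the station at which it stops. Let $\lambda$ be the load, and let $n=1/(1-\lambda)\to\infty$. The fixed-order-of-search discipline of Eschenfeldt, Gross and Pippenger has the least possible mean search length, and its waiting-time variance is asymptotic to $(8-4\zeta(2))n^3$. We ask how far a non-anticipating discipline can reduce this variance if its mean search length may be greater by $\delta$. The constant cannot be improved if $\delta\to0$. If $\delta\to\infty$ and $\delta=o(n)$, the least variance is asymptotic to $\pi n^3/(4\delta)$, and is achieved asymptotically by putting a timer at each station. If $\delta$ is proportional to $n$, it is asymptotic to an explicit multiple of $n^2$. If the server must take the first occupied station, the least variance is instead of order $n^3/\sqrt{1+\delta}+n^2$.

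**Keywords:** Queueing theory, search algorithms, lower bounds, heavy traffic.

**Subject Classification:** 60K25, 90B22

## 1. Introduction

Our subject is the $M/M/1$ queue in equilibrium, with arrival rate $\lambda<1$ and service rate $1$. We write $\varepsilon=1-\lambda$ and $n=1/\varepsilon$, and take limits as $\lambda\to1$.

The waiting time $W$ has mean $\lambda n$ whatever the order of service. Kingman [K] showed that its variance is least for first-come-first-served (FCFS), for which
$$\mathrm{Var}[W_{\rm FCFS}]=\lambda(2-\lambda)\,n^2\sim n^2.$$
Tambouratzis [T] showed that it is greatest for last-come-first-served, for which it is asymptotic to $2n^3$.

Eschenfeldt, Gross and Pippenger [E1, E2] introduced the discipline "fixed-order-of-search" (FOS), in which customers wait at stations $\mathcal W_1,\mathcal W_2,\ldots$. A customer who must wait takes the first vacant station, and the server takes the customer at the first occupied station. Let $I$ be the index of a customer's station, with $I=0$ for a customer who does not wait. We call $I$ the *search length*, since it is the number of stations inspected, first by the customer and later by the server. It is shown in [E1] that
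$$\Pr[I_{\rm FOS}\ge i]=\frac{\varepsilon\lambda^i}{1-\lambda^i}\quad(i\ge1),\qquad L:=\mathrm{Ex}[I_{\rm FOS}]\sim\log n,\tag{1.1}$$
and in [E2] that
$$\mathrm{Var}[W_{\rm FOS}]\sim(8-4\zeta(2))\,n^3=(1.42\ldots)\,n^3.\tag{1.2}$$
Thus FOS has very short searches and a very large variance. We shall determine how far longer searches can reduce that variance.

A *discipline* will be any rule that chooses a vacant station for each customer who must wait, and an occupied station whenever the server becomes free while someone is waiting. Customers do not change stations. The choices may depend on $\lambda$, on the whole past and on independent randomization, but not on future arrivals or service completions. The resulting system is assumed stationary. We charge only for $I$, and not for the bookkeeping that decides where a search stops. A customer *skips* if it passes a vacant station, and the server *skips* if it passes an occupied one.

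We shall see that every discipline has $\mathrm{Ex}[I]\ge L$. For $\delta=\delta(\lambda)\ge0$, let $V(\delta)$ be the infimum of $\mathrm{Var}[W]$ over disciplines with $\mathrm{Ex}[I]\le L+\delta$. Our first result says exactly when (1.2) is best possible:
$$V(\delta)\sim(8-4\zeta(2))\,n^3\quad\text{if and only if}\quad\delta\to0.\tag{1.3}$$

Our main result is
$$V(\delta)\sim\frac{\pi}{4}\,\frac{n^3}{\delta}\quad\text{if }\delta\to\infty\text{ and }\delta=o(n).\tag{1.4}$$
More generally, in the same range of $\delta$ and for each fixed integer $m\ge2$, the infimum over the same disciplines satisfies
$$\inf\mathrm{Ex}[W^m]\sim\Gamma(2-1/m)^m\,\frac{n^{2m-1}}{\delta^{m-1}}.\tag{1.5}$$
Thus the variance can be made $o(n^3)$ while the mean search length remains asymptotic to $\log n$. On the other hand, doubling the mean search length of FOS gains only a factor of order $\log n$. The discipline that achieves (1.4) does not record the order of arrival. It adds to FOS a timer at each station, and a signal that some timer has expired.

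For longer searches, put $g(a)=\int_0^a q^{3/2}e^{-q}\,dq$ for $a>0$, and define
$$\beta(a)=\frac{g(a)}{3\sqrt a}+\Big(\frac12+\frac a3\Big)e^{-a},\qquad \sigma(a)=\frac{4\sqrt a\,g(a)}3+\Big(2+2a+\frac{4a^2}3\Big)e^{-a}.$$
The function $\beta$ decreases from $1/2$ to $0$. For fixed $a$ we shall show that
$$V(\delta)\sim(\sigma(a)-1)\,n^2\quad\text{if }\delta\sim\beta(a)\,n.\tag{1.6}$$
It will follow that $V(\delta)\sim\mathrm{Var}[W_{\rm FCFS}]$ if and only if $\liminf\delta/n\ge1/2$.

In the constructions for (1.3)–(1.6), only the server skips. Allowing only the customers to skip is much less effective. Let $V_1(\delta)$ be defined like $V(\delta)$, but for disciplines in which the server never skips. Then, uniformly for $\delta\ge0$,
$$V_1(\delta)=\Theta\Big(\frac{n^3}{\sqrt{1+\delta}}+n^2\Big).\tag{1.7}$$
A variance of order $n^2$ therefore costs a mean search length of order $n$ if the server may skip, and of order $n^2$ if it may not. In (1.7) we determine only the order of magnitude. The same is true of $V(\delta)$ for fixed $\delta>0$, where the order is $n^3$.

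The closest earlier work is [E1, E2], which treats a single point of this trade-off. We also use two ideas from elsewhere. The first is that a path confined to a moving strip has least variation if it moves only when forced to. Łochowski [L] proves this, together with a uniqueness statement for adapted processes. Section 2 uses a discrete form of this principle, and the first step of Section 5 is a quantitative form of the uniqueness. The second is the square-root rule of periodic scheduling (Ammar and Wong [A]; Bar-Noy, Bhatia, Naor and Schieber [B1]), which suggests the waiting-time profiles in Sections 3 and 4. In that literature the set of items to be visited is fixed. Here it varies with the queue and depends on the discipline.

Section 2 compares an arbitrary discipline with FOS. We prove (1.4) and (1.5) in Section 3, (1.6) in Section 4, (1.3) in Section 5, and (1.7) in Section 6.

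## 2. The Search Length

Let $J$ be the number of customers in the system, and let $Q=(J-1)^+$ be the number waiting. We generate both from independent Poisson processes of arrivals and potential service completions, whose difference we call the *free walk*. Then $J$ and $Q$ do not depend on the discipline. For $i\ge1$ we have $\Pr[J\ge i]=\lambda^i$ and $\Pr[Q\ge i]=\lambda^{i+1}$, and an arriving customer sees these same distributions. An increase of $Q$ is an *entry*, a decrease is an *exit*, and either is an *operation*.

A *waiting period* is a maximal interval during which $Q\ge1$. These periods begin at rate $\lambda^2\varepsilon$, and during each of them $Q$ behaves as $J$ does during a busy period. We write $\mathrm{Ex}^\circ$ and $\Pr^\circ$ for averages over waiting periods. The length $B$ of a period and the maximum $M$ of $Q$ during it satisfy the standard formulas
$$\mathrm{Ex}^\circ[B]=n,\quad \mathrm{Ex}^\circ[B^2]=2n^3,\quad \mathrm{Ex}^\circ[B^3]=6(1+\lambda)n^5,\quad {\Pr}^\circ[M\ge j]=\frac{\varepsilon\lambda^{j-1}}{1-\lambda^j}.\tag{2.1}$$

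Let $F\ge0$ be a quantity attached to customers. If it vanishes for those who do not wait, then
$$\mathrm{Ex}[F]=\lambda\varepsilon\,\mathrm{Ex}^\circ\Big[\sum_{\text{entering in the period}}F\Big].\tag{2.2}$$
We shall also use the weighted form of Little's formula (Brumelle [B2]):
$$\lambda\,\mathrm{Ex}[WF]=\mathrm{Ex}\Big[\sum_{\text{waiting at time }0}F\Big].\tag{2.3}$$

Now run a given discipline and FOS on the same input, marking quantities for FOS with a star. Let $K_i$ be the number of occupied stations among the first $i$, and let $D_i=K_i-K_i^*$. Let $N_i(t)$ be the number of operations during $(0,t]$ at stations beyond $\mathcal W_i$. We claim that
$$\Delta_i(t)=N_i(t)-N_i^*(t)-|D_i(t)|+|D_i(0)|$$
is non-decreasing in $t$. There are three cases.

- An operation that is beyond $\mathcal W_i$ in both systems, or in neither, leaves $\Delta_i$ unchanged.
- An operation that is beyond $\mathcal W_i$ only in the given system increases $N_i$ by one and changes $|D_i|$ by one.
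- An operation that is beyond $\mathcal W_i$ only under FOS is either an entry with $K_i<K_i^*=i$ or an exit with $K_i>K_i^*=0$. It increases $N_i^*$ by one and decreases $|D_i|$ by one.

This proves the claim.

Put $e_i=\Pr[I>i]-\Pr[I^*>i]$. Each waiting customer accounts for two operations at its station, so stationarity gives
$$\mathrm{Ex}[\Delta_i(t)]=2\lambda t\,e_i.\tag{2.4}$$
Thus every $e_i$ is non-negative, and $\mathrm{Ex}[I]-L=\sum_ie_i\ge0$. If $\mathrm{Ex}[I]\le L+\delta$, then for each integer $b\ge1$,
$$\mathrm{Ex}[(I-b)^+]\le\delta+\sum_{i>b}\frac{\varepsilon\lambda^i}{1-\lambda^i}\le\delta+\log\frac1{1-\lambda^b}.\tag{2.5}$$
Here we have bounded the sum by an integral and used $\varepsilon\le-\log\lambda$.

Our constructions need a comparison in the other direction. Suppose that customers never skip. An entry then replaces $K_i$ by $\min(K_i+1,i)$, as under FOS. An exit leaves at least $(K_i-1)^+$, with equality under FOS. By induction from the start of a waiting period, $K_i\ge K_i^*$ for all $i$. The first occupied station is therefore never later than under FOS, and we obtain the following.

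**(A)** *If customers never skip, then the exits at which the server does not skip contribute at most $L$ to $\mathrm{Ex}[I]$.*

If instead the server never skips, the same induction gives $K_i\le K_i^*$. The first vacant station is then never later than under FOS.

**(B)** *If the server never skips, then the entries at which the customer does not skip contribute at most $L$ to $\mathrm{Ex}[I]$.*

Finally, if a customer does not skip, then $I$ is at most the value of $J$ that it finds, which is the value of $Q$ just after its arrival.

## 3. The Square-Root Rule

We begin with the lower bound in (1.5). If $f\ge0$ is non-decreasing, the sum of $f(i)$ over the occupied stations is at least $f(1)+\cdots+f(Q)$. Hence (2.3) gives $\mathrm{Ex}[Wf(I)]\ge\sum_{i\ge1}f(i)\lambda^i$. Taking $f(i)=((i-b)^+)^{1-1/m}$, and applying Hölder's inequality and (2.5), we obtain
$$\mathrm{Ex}[W^m]\,\Big(\delta+\log\frac1{1-\lambda^b}\Big)^{m-1}\ge\Big(\lambda^b\sum_{j\ge1}j^{1-1/m}\lambda^j\Big)^m.\tag{3.1}$$
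The sum is asymptotic to $c\,n^{2-1/m}$, where $c=\Gamma(2-1/m)$.

If $\delta\to\infty$, take $b=\lceil n/\delta\rceil$. Then $\lambda^b\to1$, and $\lambda^b\le e^{-1/\delta}$ shows that the logarithm is at most $\log(1+\delta)=o(\delta)$. This gives the lower bound in (1.5). If $\delta$ is bounded, the choice $b=\lceil n\rceil$ gives $V(\delta)=\Omega(n^3)$.

For the upper bound, choose $\tau$ with $\tau/n\to\infty$ and $\tau=o(n^2)$, and set
$$\tau_i=\tau\,(\varepsilon i)^{1/m}+4\varepsilon i^2.$$
A customer at $\mathcal W_i$ becomes *overdue* when it has waited for time $\tau_i$. Customers never skip. The server takes the first station holding an overdue customer if there is one, and otherwise the first occupied station.

The second term of $\tau_i$ prevents overdue customers from saturating the server. Splitting the sum at $i=n$, we have for large $n$
$$\sum_{i\ge1}\frac1{\tau_i}\le\frac{2n}\tau+\frac14+o(1)\le\frac12.\tag{3.2}$$

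Let $W'=\min(W,\tau_I)$. Let $u_i$ be the probability that $\mathcal W_i$ holds a customer who is not overdue, so that $u_i=\lambda\,\mathrm{Ex}[W';I=i]$. This event requires $J$ to have been at least $i$ at some time in the preceding interval of length $\tau_i$.

Put $r=\lceil\sqrt\tau\,\rceil$, and suppose that $i\ge r$. Then either $J>i-r$ at the start of that interval, or some arrival during it finds $J=i-r$, after which $J$ reaches $i$ before returning to $i-r$. Arrivals finding $J=i-r$ occur at rate at most $\varepsilon\lambda^{i-r}$. By the gambler's ruin formula, each is followed by such an excursion with probability at most $1/r$. Thus
$$u_i\le\lambda^{i-r}(1+\varepsilon\tau_i/r),$$
and this bound is trivial for $i<r$. Since $\varepsilon r\to0$ and $\varepsilon\tau/r\to0$, we have, uniformly in $x=\varepsilon i$,
$$u_i\le e^{-x}\big(1+o(1)(1+x^2)\big),\qquad \tau_i/\tau=x^{1/m}+o(1)\,x^2.\tag{3.3}$$

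An overdue customer has $W'=\tau_I$. Using (A), (3.3) and $\tau_i\ge\tau x^{1/m}$, and passing from sums to integrals, we obtain
$$\mathrm{Ex}[I]-L\le\frac1\lambda\sum_{i\ge1}\frac{i\,u_i}{\tau_i}\le(c+o(1))\,\frac{n^2}\tau.\tag{3.4}$$
Similarly,
$$\mathrm{Ex}[W'^m]\le\frac1\lambda\sum_{i\ge1}\tau_i^{m-1}u_i\le(c+o(1))\,n\,\tau^{m-1}.\tag{3.5}$$

It remains to bound $W-W'$. Suppose that a customer becomes overdue at $\mathcal W_i$ and is still waiting after a further time $t$. Every exit in the meantime was that of an overdue customer at an earlier station. Station $\mathcal W_j$ supplies at most $1+t/\tau_j$ such exits, so by (3.2) there were at most $i+t/2$ in all. The number of potential service completions in this time is Poisson with mean $t$. For $t\ge4i$, the event therefore has conditional probability at most $e^{-t/32}$. Since $I\le J$,
$$\mathrm{Ex}[(W-W')^m]=O(\mathrm{Ex}[I^m])=O(n^m)=o(n\tau^{m-1}).$$
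By Minkowski's inequality, the final bound in (3.5) also holds for $\mathrm{Ex}[W^m]$.

Now let $\delta\to\infty$ with $\delta=o(n)$. Fix $\eta>0$ and take $\tau=(1+\eta)cn^2/\delta$. By (3.4), $\mathrm{Ex}[I]\le L+\delta$ for large $n$. Letting $\eta\to0$ after $n\to\infty$ gives the upper bound in (1.5). Since $\Gamma(3/2)^2=\pi/4$ and $\mathrm{Ex}[W]^2=o(n^3/\delta)$, we also obtain (1.4).

## 4. The Long Searches

Fix $a>0$. For $x,q\ge0$ define
$$\mu(q)=((q-a)^+)^2,\qquad w(x,q)=\sqrt{4ax+\mu(q)}.$$
The function $w$ is continuous and non-decreasing in both variables, and $w(x,q)\le q+a$ for $x\le q$. Direct integration gives the following values.

| | $\int_0^q dx/w$ | $\int_0^q x\,dx/w$ | $\int_0^q w\,dx$ |
|---|---|---|---|
| $q\le a$ | $\sqrt{q/a}$ | $q^{3/2}/(3\sqrt a)$ | $4\sqrt a\,q^{3/2}/3$ |
| $q\ge a$ | $1$ | $q/2-a/6$ | $q^2+a^2/3$ |

Integrating the last two columns against $e^{-q}\,dq$ gives $\beta(a)$ and $\sigma(a)$. The table shows that $\beta$ decreases strictly from $1/2$ to $0$, and that $\sigma(a)>2=\sigma(0+)$. It also shows that
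$$\sigma(a)=4a\,\beta(a)+\int_0^\infty\mu(q)e^{-q}\,dq.\tag{4.1}$$

For a customer who finds $J$ others in the system, put $X=\varepsilon I$, $Y=\varepsilon W$ and $Z=\varepsilon J$. The variable $Z$ converges in distribution, with all its moments, to an exponential variable of mean one.

Let $Q^-$ and $Q^+$ be the minimum and maximum of $Q$ during $[-n^{3/2},0]$. Their difference is at most the range of the free walk over that interval, so Doob's inequality gives
$$\mathrm{Ex}[(Q^+-Q^-)^2]=O(n^{3/2}).\tag{4.2}$$
The same bound applies to the interval of length $n^{3/2}$ following an arrival.

Call a customer *slow* if $W>n^{3/2}$, and let $R$ be the number of slow customers waiting at time $0$. If $\mathrm{Ex}[Y^2]$ is bounded, then (2.3) gives $\mathrm{Ex}[R]=O(\sqrt n)$. Every other customer waiting at time $0$ has $\varepsilon Q^-\le Z\le\varepsilon Q^+$.

For the lower bound in (1.6), we may assume that $\mathrm{Ex}[Y^2]$ is bounded. By (2.3) and the monotonicity of $w$,
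$$\lambda\,\mathrm{Ex}[Y\,w(X,Z)]\ge\mathrm{Ex}\Big[\varepsilon\sum_{1\le i\le Q-R}w(\varepsilon i,\varepsilon Q^-)\Big].$$
The quantity in brackets converges in distribution to $\int_0^qw(x,q)\,dx$, with $q$ exponential. By Fatou's lemma, the right-hand side is at least $\sigma(a)-o(1)$. If $\mathrm{Ex}[X]\le\beta(a)+o(1)$, then (4.1) gives $\mathrm{Ex}[w(X,Z)^2]\le\sigma(a)+o(1)$. The inequality $Y^2\ge2Yw-w^2$ now yields
$$\mathrm{Ex}[Y^2]\ge\sigma(a)-o(1).\tag{4.3}$$

For the upper bound, fix $0<\eta<1$. Divide the stations into consecutive blocks of size $b=\lceil\sqrt n\,\rceil$. Each block has a pointer that moves cyclically through it and is reset whenever $Q=0$. Customers never skip. When the server becomes free with $Q$ customers waiting, it makes one of the following mutually exclusive random choices.

- With probability $\eta$, it serves the customer who has waited longest.
- For each $1\le j\le Q/b$, with probability $p_j=(1-\eta)\,\varepsilon b/w(\varepsilon jb,\varepsilon Q)$, it advances the pointer of block $j$ by one station. It serves the customer there, or the one at the first occupied station if that station is vacant.
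- With the remaining probability, it takes the first occupied station.

The first column of the table shows that $\sum_jp_j\le1-\eta$. While a customer waits, choices of the first kind occur at rate $\eta$, and at most $J$ of them are needed to reach it. Thus all moments of $Y$ are bounded for fixed $\eta$. So are those of $X\le Z$.

By the Cauchy–Schwarz inequality, choices of the first kind contribute $O(\sqrt\eta)$ to $\mathrm{Ex}[X]$. Customers served at a pointer contribute at most $\lambda^{-1}\mathrm{Ex}[\sum_j\varepsilon jb\,p_j]$. The sum here is at most $\varepsilon Q$, and it is $1-\eta$ times a Riemann sum for the second column of the table. By (A), all other customers contribute at most $\varepsilon L=o(1)$. Hence
$$\limsup\mathrm{Ex}[X]\le\beta(a)+O(\sqrt\eta).\tag{4.4}$$

Call a customer *interior* if $I\le J-n^{4/5}$. Customers waiting at time $0$ who are neither interior nor slow have indices in $(Q^--n^{4/5},Q^+]$. By (2.3) and (4.2), customers who are not interior contribute $o(1)$ to $\mathrm{Ex}[Y]$. Since $\mathrm{Ex}[Y^3]$ is bounded, they also contribute $o(1)$ to $\mathrm{Ex}[Y^2]$.

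With probability tending to one, $Q$ stays within $n^{4/5}/2$ of its initial value for time $n^{3/2}$ after an arrival. While it does so, the pointer in the block of an interior customer advances at rate at least
$$\frac{(1-\eta)\,\varepsilon b}{w(X+\varepsilon b,\;Z+n^{-1/5})}.$$
At most $b$ advances are needed to reach that customer. Since $b\to\infty$ and $Z$ is tight, the law of large numbers shows that $Y\le w(X,Z)/(1-\eta)+o(1)$ for interior customers, outside an event of probability $o(1)$. The moment bounds then give
$$\mathrm{Ex}[Y^2]\le\frac{\mathrm{Ex}[Y\,w(X,Z)]}{1-\eta}+o(1).$$
The same moment bounds show that slow customers contribute $o(1)$ to $\mathrm{Ex}[Y\,w(X,Z)]$. By (2.3), the others contribute at most
$$\frac1\lambda\,\mathrm{Ex}\Big[\varepsilon\sum_{1\le i\le Q^+}w(\varepsilon i,\varepsilon Q^+)\Big].$$
This tends to $\sigma(a)$, because the quantity in brackets is at most $\varepsilon Q^+(\varepsilon Q^++a)$, which is uniformly integrable by (4.2). Thus
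$$\limsup\mathrm{Ex}[Y^2]\le\sigma(a)/(1-\eta).\tag{4.5}$$

Given $\delta\sim\beta(a)n$, apply this construction with a parameter $a'>a$. By (4.4), it meets the constraint on $\mathrm{Ex}[I]$ when $\eta$ is small and $n$ is large. Let $\eta\to0$ and then $a'\to a$. Since $\mathrm{Ex}[Y]\to1$, the bounds (4.3) and (4.5) give (1.6).

The criterion for $V(\delta)\sim n^2$ follows from (1.6), the monotonicity of $V$, Kingman's bound, and $\sigma(a)>2=\sigma(0+)$.

## 5. The Shortest Searches

Suppose that $\mathrm{Ex}[I]\le L+\delta$ with $\delta\to0$. We shall show that
$$\mathrm{Ex}[W^2]\ge\mathrm{Ex}[W^{*2}]-o(n^3).\tag{5.1}$$
Let $S(t)$ be the number of customers who wait throughout $[0,t]$. Then $\mathrm{Ex}[S(t)]=\lambda\,\mathrm{Ex}[(W-t)^+]$, so
$$\lambda\,\mathrm{Ex}[W^2]=2\int_0^\infty\mathrm{Ex}[S(t)]\,dt,\qquad\lambda\,\mathrm{Ex}[W^3]=6\int_0^\infty t\,\mathrm{Ex}[S(t)]\,dt.\tag{5.2}$$

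Fix $C>1$ and $0<\eta<1/C$, and put $b=\lceil\eta n\rceil$. Starting at $\lceil n/C\rceil$, take $\lceil C/\eta\rceil+1$ consecutive runs of $b$ integers. Since $\sum_ie_i\le\delta$, we can choose from each run an index $i$ with $e_i\le\delta/b=o(1/n)$. If $i<j$ are consecutive chosen indices, call $\mathcal W_{i+1},\ldots,\mathcal W_j$ a *block*. Each block has fewer than $2b$ stations. For large $n$, the blocks cover all indices in $(2n/C,Cn]$ and lie within $[n/C,(C+4)n]$.

We first show that $\mathrm{Ex}|D_i|=o(n)$ for each chosen $i$. Fix $\rho>0$ and put $r=\lceil\rho n\rceil$.

Suppose that $D_i(0)\ge2r$, and that within time $n^2$ the free walk rises by $i$ before it falls by $r$. Since $Q(0)\ge2r$, the process $Q$ follows the free walk during this rise. By the end of the rise there has been a first time $s$ at which $K_i^*=i$. Up to time $s$, FOS makes no entry beyond $\mathcal W_i$. It makes fewer than $r$ exits beyond $\mathcal W_i$, because the $l$-th such exit leaves $Q\le Q(0)-l$. Thus $N_i^*(s)<r$.

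Since $D_i(s)\le0$, and every change in $D_i$ requires an operation beyond $\mathcal W_i$ in one of the systems, we have $N_i(s)+N_i^*(s)\ge|D_i(0)|+|D_i(s)|$. Therefore
$$\Delta_i(n^2)\ge\Delta_i(s)\ge2|D_i(0)|-2N_i^*(s)\ge2r.\tag{5.3}$$

If $D_i(0)\le-2r$, suppose instead that within time $n^2$ the free walk falls by $i$ before it rises by $r$. Let $s$ be the first time at which $K_i^*=0$. This occurs by the end of the fall, and no later than the first time at which $Q=0$. Up to time $s$, FOS makes no exit beyond $\mathcal W_i$, and its $l$-th entry beyond $\mathcal W_i$ leaves $Q\ge Q(0)+l$. Thus $N_i^*(s)<r$ and $D_i(s)\ge0$, and (5.3) holds again.

Both events for the free walk are independent of the past. By Donsker's theorem, their probabilities are at least some $\kappa=\kappa(C,\rho)>0$ for large $n$. From (2.4) and (5.3),
$$2r\kappa\,\Pr[\,|D_i|\ge2r\,]\le2\lambda n^2e_i=o(n).$$
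Since $\rho$ is arbitrary and $|D_i|\le i=O(n)$, we have $\mathrm{Ex}|D_i|=o(n)$. Using (2.4) once more, we find that uniformly for $t\le Cn^2$,
$$\mathrm{Ex}|N_i(t)-N_i^*(t)|\le\mathrm{Ex}[\Delta_i(t)]+2\,\mathrm{Ex}|D_i|=o(n).\tag{5.4}$$

Now fix $t\le Cn^2$. Call a station *held* if under FOS it is occupied throughout $[0,t]$, so that $S^*(t)$ counts the held stations. If every station of the block $\mathcal W_{i+1},\ldots,\mathcal W_j$ is held, then $N_i^*(t)=N_j^*(t)$. In the given system, this block contains at least $j-i-|D_i(0)|-|D_j(0)|$ customers at time $0$. The number of them who leave by time $t$ is at most
$$N_i(t)-N_j(t)\le|N_i(t)-N_i^*(t)|+|N_j(t)-N_j^*(t)|.$$
The number of blocks is fixed. By (5.4), $\mathrm{Ex}[S(t)]$ is therefore at least the expected number of stations in wholly held blocks, less $o(n)$.

Next we show that few blocks are partly held. Consider FOS alone, and say that $\mathcal W_i$ and $\mathcal W_{i+1}$ *disagree* when exactly one of them is occupied. Put $f_i=\Pr[I^*=i]$. By (1.1), for $n/C\le i\le(C+4)n$ we have
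$$f_i=O_C(n^{-2}),\qquad f_i-f_{i+1}=O_C(n^{-3}).$$
Every operation at $\mathcal W_{i+1}$ ends a disagreement, and every operation at $\mathcal W_i$ begins or ends one. Disagreements thus begin at rate at most $2\lambda f_i$. Since beginnings and endings have equal rates, they are ended at $\mathcal W_i$ at rate $\lambda(f_i-f_{i+1})$.

A disagreement lasts until $Q$ has moved by one in one direction or by $i$ in the other. A nearest-neighbor walk started next to an absorbing barrier visits each state at most twice on average. The mean duration is therefore at most $2i$, and the probability of disagreement at a given time is $O_C(1/n)$.

If exactly one of $\mathcal W_i$ and $\mathcal W_{i+1}$ is held, then they disagree at time $0$, or they disagree at time $t$, or a disagreement is ended at $\mathcal W_i$ during $[0,t]$. This has probability $O_C(1/n)$. Summing over $i$, we see that the expected number of partly held blocks is $O_C(1)$, independently of $\eta$. Hence
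$$\mathrm{Ex}[S(t)]\ge\sum_{2n/C<i\le Cn}\Pr[\mathcal W_i\text{ is held}]-O_C(\eta n)-o(n).\tag{5.5}$$

It remains to bound the times and stations that we have omitted. Let $B_0$ be the time from $0$ until $Q=0$. Given $Q$, it is a sum of $Q$ independent copies of $B$. We have $S^*(t)\le Q$, and $S^*(t)=0$ for $t\ge B_0$. Thus (2.1) and (5.2) give
$$\lambda\,\mathrm{Ex}[W^{*3}]\le3\,\mathrm{Ex}[QB_0^2]=O(n^5).$$
The omitted contributions to $\int\mathrm{Ex}[S^*(t)]\,dt$ are now as follows.

- Times $t>Cn^2$ contribute $O(n^3/C)$, by the second formula in (5.2).
- Indices $i\le2n/C$ contribute at most $(2n/C)\,\mathrm{Ex}[B_0]=O(n^3/C)$.
- Indices $i>Cn$ contribute at most $\mathrm{Ex}[W^{*2};I^*>Cn]=O(n^3/C^{1/3})$, by Hölder's inequality and the bound $\Pr[I^*\ge i]\le1/i$ from (1.1).

Integrating (5.5) over $t\le Cn^2$, we obtain
$$\mathrm{Ex}[W^2]\ge\mathrm{Ex}[W^{*2}]-\big(O(C^{-1/3})+O_C(\eta)+o(1)\big)\,n^3.$$
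Letting $n\to\infty$, then $\eta\to0$, then $C\to\infty$ proves (5.1). Together with (1.2), this gives the "if" part of (1.3).

For the converse, there is a constant $\delta_0$ with $\limsup V(\delta_0)/n^3<1$, since otherwise a diagonal sequence would contradict (1.4). Take a discipline with mean search length at most $L+\delta_0$ and variance at most $n^3$, and simulate it alongside FOS. In each waiting period, independently, follow it with probability $p=\min(1,\delta/\delta_0)$, and otherwise follow FOS. The mean waiting times agree, so
$$V(\delta)\le(1-p)\,\mathrm{Var}[W_{\rm FOS}]+p\,n^3.$$
Since $8-4\zeta(2)>1$, this improves the constant along any sequence on which $\delta$ is bounded away from zero. This completes the proof of (1.3).

## 6. The Server That Does Not Skip

Assume now that the server never skips. For the lower bound in (1.7), we shall show that while the queue remains long, its customers can be replaced quickly only by using many different stations.

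Put $k=\lceil n\rceil$, and consider a waiting period in which $Q$ reaches $3k$. By (2.1), this event has probability $\Omega(\varepsilon)$. Let $t_0$ be the first time at which $Q=3k$, and let $t_0+T$ be the first later time at which $Q=2k$. The conditional mean of $T$ is $kn$.

Given $t_j<t_0+T$, let $i_j$ be the $k$-th largest occupied index at time $t_j$. Let $t_{j+1}$ be the earlier of $t_0+T$ and the exit time of the customer at that station. This divides $[t_0,t_0+T)$ into some number $G$ of intervals. The $k$ customers at indices at least $i_j$ at time $t_j$ all wait throughout $[t_j,t_{j+1})$. Summing over the customers of the period, we have
$$\sum W^2\ge k\sum_{0\le j<G}(t_{j+1}-t_j)^2\ge kT^2/G.\tag{6.1}$$

For $1\le j<G$, just after time $t_j$ more than $2k$ stations are occupied. All have indices greater than $i_{j-1}$, because the server did not skip. Thus at least $k$ of them have indices in $(i_{j-1},i_j]$. Similarly, at time $t_0$ at least $k$ occupied stations have indices in $(k,i_0]$. These ranges are disjoint, so the period uses at least $kG$ distinct stations beyond $\mathcal W_k$, and
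$$\sum(I-k)^+\ge(kG)^2/2.\tag{6.2}$$

Eliminating $G$ from (6.1) and (6.2) gives
$$\Big(\sum W^2\Big)^{2/3}\Big(\sum(I-k)^+\Big)^{1/3}\ge2^{-1/3}(kT)^{4/3}.$$
By (2.5), $\mathrm{Ex}[(I-k)^+]\le1+\delta$. Using (2.2) and the inequalities of Hölder and Jensen, we obtain
$$\mathrm{Ex}[W^2]^{2/3}(1+\delta)^{1/3}\ge2^{-1/3}\,\lambda\varepsilon\,{\Pr}^\circ[M\ge3k]\,(k^2n)^{4/3}=\Omega(n^2).$$
Thus $\mathrm{Ex}[W^2]=\Omega(n^3/\sqrt{1+\delta})$. Kingman's bound gives $\mathrm{Var}[W]\ge\mathrm{Ex}[W]^2$, so the variance is both $\Omega(n^2)$ and at least $\mathrm{Ex}[W^2]/2$. This proves the lower bound in (1.7).

For the upper bound, choose $0<\tau\le n^2$. Let an alarm sound at intervals of length $\tau$, with a uniformly distributed phase independent of the input. Each alarm marks all the customers then waiting. An entering customer who finds a marked customer waiting is *special*, and takes the station immediately after the last occupied one. Every other customer takes the first vacant station.

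Let $H(s)$ be the time taken by the first $Q(s)$ exits after time $s$, and let $A(s)$ be the number of arrivals during that time. Given $Q(s)$, the variable $H(s)$ is a sum of $Q(s)$ exponential variables of mean one. Given $H(s)$, the variable $A(s)$ is Poisson with mean $\lambda H(s)$. Hence $\mathrm{Ex}[A(0)^4]=O(n^4)$. If $s$ is an alarm time, these $Q(s)$ exits are exactly those of the customers waiting at $s$, since all later customers are placed beyond them.

Each customer therefore has $W\le\min(W,\tau)+H(s)$, where $s$ is the first alarm after its arrival. Adding one arrival to the input increases $J$ by at most one at every later time. Thus $Q(s)$ is stochastically at most the equilibrium value of $J$, and
$$\mathrm{Ex}[W^2]\le2\tau\,\mathrm{Ex}[W]+2\,\mathrm{Ex}[H(s)^2]=O(n\tau+n^2).\tag{6.3}$$

Let $U$ be the number of special customers in a waiting period. Other customers use indices at most $M$, and each special customer raises the largest index used by at most one. By (B) and (2.2),
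$$\mathrm{Ex}[I]-L\le\lambda\varepsilon\,\mathrm{Ex}^\circ[U(M+U)].\tag{6.4}$$

We have $U\le\sum_sA(s)$, where the sum is over the at most $1+B/\tau$ alarms in the period. Thus $U^2\le(1+B/\tau)\sum_sA(s)^2$. Let $B'$ be the length of the waiting period containing time $0$, or zero if there is none. By (2.1), $\mathrm{Ex}[B'^2]=\lambda^2\varepsilon\,\mathrm{Ex}^\circ[B^3]=O(n^4)$. The alarms are independent of $Q$, so comparing rates and applying the Cauchy–Schwarz inequality gives
$$\lambda^2\varepsilon\,\mathrm{Ex}^\circ[U^2]\le\frac1\tau\,\mathrm{Ex}\big[(1+B'/\tau)\,A(0)^2\big]=O(n^4/\tau^2).$$
Also $\varepsilon\,\mathrm{Ex}^\circ[M^2]=O(1)$ by (2.1). Since $\tau\le n^2$, (6.4) yields
$$\mathrm{Ex}[I]-L\le C_0\,n^4/\tau^2$$
for an absolute constant $C_0$.

If $\delta\ge C_0$, take $\tau=n^2\sqrt{C_0/\delta}$. Then (6.3) gives $\mathrm{Var}[W]=O(n^3/\sqrt\delta+n^2)$. If $\delta<C_0$, use FOS. This completes the proof of (1.7).

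## 7. References

[A] M. H. Ammar and J. W. Wong, "The Design of Teletext Broadcast Cycles", *Performance Evaluation*, 5:4 (1985) 235–242.

[B1] A. Bar-Noy, R. Bhatia, J. Naor and B. Schieber, "Minimizing Service and Operation Costs of Periodic Scheduling", *Math. Oper. Res.*, 27:3 (2002) 518–544.

[B2] S. L. Brumelle, "On the Relation between Customer and Time Averages in Queues", *J. Appl. Prob.*, 8:3 (1971) 508–520.

[E1] P. Eschenfeldt, B. Gross and N. Pippenger, "Stochastic Service Systems, Random Interval Graphs and Search Algorithms", arXiv:1107.4113.

[E2] P. Eschenfeldt, B. Gross and N. Pippenger, "Analysis of an $M/M/1$ Queue Using Fixed Order of Search for Arrivals and Service", arXiv:1108.5356.

[K] J. F. C. Kingman, "The Effect of Queue Discipline on Waiting Time Variance", *Math. Proc. Cambridge Phil. Soc.*, 58:1 (1962) 163–164.

[L] R. M. Łochowski, "On Pathwise Uniform Approximation of Processes with Càdlàg Trajectories by Processes with Minimal Total Variation", arXiv:1106.3199.

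[T] D. G. Tambouratzis, "On a Property of the Variance of the Waiting Time of a Queue", *J. Appl. Prob.*, 5:3 (1968) 702–703.
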